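# Hartley's Rule and Sparse Recovery with Binary and Small-Integer Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Price and Woodruff showed that allowing a large approximation factor $C$ reduces the number of measurements for $\ell_2/\ell_2$ recovery of $k$ out of $n$ coordinates by a factor of about $\log C$. We determine how much of this saving survives when the matrix has integer entries of magnitude at most $M$ and at most $s$ nonzeros per column. Let $L=\ln(n/k)$ and $Q=\min\{C,\,M\sqrt k,\,M\sqrt{s/L}\}$. Assume that $C$ and $s/L$ exceed a constant, and that $k\le n^{0.99}$ if $s$ is finite. For constant failure probability, the optimal number of measurements is (1) $\Theta(k+kL/\ln 2Q)$, and (2) $(1+o(1))\,kL/\ln Q$ when $Q\to\infty$ and $\ln Q=o(L)$. Polynomial-time decoders attain the first bound, and attain the second within any fixed factor $1+\eta$. In the second regime, 0/1 matrices match real matrices to leading order up to $C=\sqrt k$ and gain nothing from larger $C$.**

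## I. Introduction

Two classical rules limit the information in one transmitted symbol. If the symbol is real and its amplitude is $C$ times that of additive Gaussian noise, the Shannon-Hartley theorem allows

$$\tfrac12\ln(1+C^2)\approx \ln C$$

nats. If the symbol is noiseless but takes only $V$ values, Hartley's counting rule [13] allows $\ln V$ nats.

Price and Woodruff [21] applied the first rule to sparse recovery. Both rules apply to matrices with small integer entries, and we construct schemes that meet the smaller of the two limits.

### A. Sparse Recovery with Small Entries

Let $1\le k\le n/2$, write $\|\cdot\|$ for the Euclidean norm, and let $\mathrm{Err}(x,k)$ be the distance from $x$ to the $k$-sparse vectors. Fix $\delta\in(0,1/2]$. A *$C$-approximate scheme* consists of a random $m\times n$ matrix $A$ and a decoder that sees $Ax$ and the randomness used to choose $A$. For each $x\in\mathbb R^n$, with probability at least $1-\delta$, the output must satisfy

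$$\|\hat x-x\|\le C\cdot\mathrm{Err}(x,k).$$

With $L=\ln(n/k)$, the bounds of [21] are $m=\Omega(kL/\log C)$ and $m=O(k+kL\log^*k/\log C)$. The upper bound uses integer entries as large as $C/16$. Many measuring devices can only add up a subset of the coordinates, so it is natural to ask whether large entries are needed.

An *$(M,s)$-scheme* uses only matrices with integer entries in $[-M,M]$ and at most $s$ nonzeros per column. Here $M\ge1$ is an integer, and $s=\infty$ is allowed. In a data stream, $s$ is the number of counters changed by an update. Put

$$w=\min\{k,\ s/L\},\qquad Q=\min\{C,\ M\sqrt w\}.$$

Our upper bounds assume, for a sufficiently large constant $c=c(\delta)$, that

$$C\ge c,\qquad s\ge cL,\qquad\text{and either } s=\infty \text{ or } k\le n^{0.99}.\tag{$*$}$$

Under $(*)$, the optimal number of measurements for $(M,s)$-schemes is

$$\Theta\!\left(k+\frac{kL}{\ln 2Q}\right).$$

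In particular, the $\log^*k$ factor is unnecessary. If moreover $Q\to\infty$ and $\ln Q=o(L)$, the optimum is

$$(1+o(1))\,\frac{kL}{\ln Q}.$$

Our matrices have entries in $\{0,\dots,M\}$. Our decoders use polynomially many arithmetic operations, for any fixed slack in the leading constant. We do not determine that constant when $Q$ is bounded or $\ln Q=\Omega(L)$.

### B. Binary Matrices and Update Time

Taking $M=1$ gives three consequences.

- For $C\ge c$, the best 0/1 matrices have $\Theta(k+kL/\log\min\{C,2k\})$ rows. The same holds for $\pm1$ matrices, since an all-ones row converts between the two types.
- Let $C\to\infty$ with $C\le\sqrt k$, $\ln C=o(L)$ and $k\le n^{0.99}$. Then 0/1 matrices attain $(1+o(1))kL/\ln C$, which is optimal even among real matrices. For this, column sparsity $C^2L$ suffices and $C^{2-o(1)}L$ is necessary.
- Let $k\to\infty$ with $k=n^{o(1)}$. For every $C\ge\sqrt k$, the optimum for 0/1 matrices is $(2+o(1))kL/\ln k$. This is the classical counting bound for finding $k$ identical counterfeit coins with a spring scale. Arbitrary real weights, $\sqrt k$-approximate stability and polynomial-time decoding therefore cost only an arbitrarily small increase in the constant.

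**Related work.** For constant $C>1$, the optimum over real matrices is $\Theta(kL)$ [11], [20], and column sparsity $O(L)$ is attainable [19]. Gribelyuk et al. [12] transfer the $(1+\epsilon)$-approximate lower bound to polynomially bounded integer sketches. Wang, Wainwright and Ramchandran [22] study the information lost by sparsifying a random matrix.

The closest results on binary matrices concern exactly sparse signals. Lemma 3 below adapts the counting argument of Erdős and Rényi [9] and Djackov [8]. Bshouty and Mazzawi [4] prove the existence of 0/1 matrices with $O(k+kL/\log k)$ rows that distinguish all $k$-sparse real vectors, without an efficient or stable decoder. Choi [6] handles real weights in polynomial time using adaptive queries. For 0/1 signals with $k=n^\theta$, Hahn-Klimroth and Müller [14] give an efficient non-adaptive scheme within a constant factor of the counting bound.

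Our first construction iterates the identification routine of [21] in the manner of [11]. It then removes the large entries with a truncated form of Lindström's Möbius-function construction [17]; see also Bshouty [3]. Our second construction uses successive decoding with exponentially spaced powers, as in [10], [16], and assigns the powers at random, in the spirit of [1]. To keep the entries small, we set the power of a column through its density.

## II. Lower Bound

We first show that neither limit can be exceeded.

**Theorem 1:** Let $C\ge1$ and $s\ge L$. Every $C$-approximate $(M,s)$-scheme has $m=\Omega(k+kL/\ln 2Q)$. If $Q\to\infty$ and $L\to\infty$, then $m\ge(1-o(1))kL/\ln Q$. For arbitrary real matrices, both bounds hold with $C$ in place of $Q$.

Take $k$ disjoint blocks of $q=\lfloor n/k\rfloor$ coordinates. Let $\mathcal X$ consist of the $q^k$ vectors that have a single 1 in each block and are zero elsewhere. Alice draws $X$ uniformly from $\mathcal X$ and sends Bob the measurements of $X$, or of a noisy copy of $X$. In either case, averaging lets us fix the matrix and the decoder so that Bob succeeds with probability at least $1/2$ over Alice's input.

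We use the fact that a ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. The first lemma is a sphere-packing version of the lower bound in [21] that keeps the leading constant.

**Lemma 2:** For real matrices and every $\gamma\in(0,1)$,
$$m\ln(75C/\sqrt\gamma)\ge(1-\gamma)k\ln q-(k+2)\ln2 .$$

*Proof:* Alice sends $Y=A(X+W)$, where $W\sim N(0,\tau^2I_n)$ and $\tau^2=\gamma k/(64C^2n)$. After discarding dependent rows and changing basis, we may assume that $A$ has orthonormal rows.

Let $\mathcal L(y)$ be the set of vectors in $\mathcal X$ within squared distance $\gamma k/2$ of Bob's output on $y$. Any two of them differ in at most $\gamma k$ blocks, so $|\mathcal L(y)|\le2^kq^{\gamma k}$.

With probability at least $7/8$ we have $\|W\|^2\le8n\tau^2$. If Bob also succeeds, then $\|\hat x-X\|\le2C\|W\|$, and hence $X\in\mathcal L(Y)$.

Since $\mathrm{Cov}(X)\preceq I/q$ and $\tau^2\le1/q$, we have $\mathbf E\|Y-\mathbf EY\|^2\le2m/q$. So $Y$ lies in a fixed ball of squared radius $16m/q$ with probability at least $7/8$. Given $X$, the density of $Y$ is at most $(2\pi\tau^2)^{-m/2}$. Integrating over the ball gives

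$$\frac14\le q^{-k}\,2^kq^{\gamma k}\left(\frac{16e}{q\tau^2}\right)^{m/2}.$$

Finally, $16e/(q\tau^2)\le 2048e\,C^2/\gamma\le 75^2C^2/\gamma$. ■

**Lemma 3:** For an $(M,s)$-scheme with any approximation factor,
$$m\ln\!\left(3+9M\sqrt{\min\{k,\,sk/m\}}\right)\ge k\ln q-\ln4 .$$

*Proof:* Alice sends $Y=AX\in\mathbb Z^m$, and success now means exact recovery. The blocks are independent, and each column has squared norm at most $M^2\min\{s,m\}$. So with probability at least $3/4$, the vector $Y$ is within distance $\rho=2M\sqrt{k\min\{s,m\}}$ of its mean.

This ball therefore contains at least $q^k/4$ distinct integer points. The unit cubes centered at these points have disjoint interiors and lie in a ball of radius $\rho+\sqrt m/2$. Hence
$$q^k/4\le\left(\sqrt{2\pi e}\,\bigl(\rho/\sqrt m+1/2\bigr)\right)^m,$$
which implies the claim. ■

*Proof of Theorem 1:* A Gaussian vector on the first $k$ coordinates is recovered exactly from fewer than $k$ measurements with probability zero. Thus $m\ge k$, which suffices when $L<12$.

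Let $\varrho=kL/m$. We may assume $\varrho\ge1$, so that $\min\{k,sk/m\}\le w\varrho$. The right sides in both lemmas are at least $k((1-\gamma)L-3)$. Using whichever lemma corresponds to the minimum in $Q$, we get

$$(1-\gamma-3/L)\,\varrho\le\ln Q+\tfrac12\ln\varrho+\ln(75/\sqrt\gamma).$$

For $L\ge12$ and $\gamma=1/4$, this gives $\varrho=O(\ln2Q)$. If $Q,L\to\infty$, taking $\gamma$ arbitrarily small gives $\varrho\le(1+o(1))\ln Q$. For real matrices, use Lemma 2 alone. ■

## III. Upper Bound up to a Constant Factor

Constants in this section depend only on $\delta$.

**Theorem 4:** Under $(*)$, there is a $C$-approximate $(M,s)$-scheme with nonnegative entries, $O(k+kL/\ln2Q)$ measurements and a polynomial-time decoder.

We may use negative entries in the construction, because splitting each row into its positive and negative parts doubles $m$ and preserves column sparsity. A *table* is a set of rows with pairwise disjoint supports. We need two standard schemes.

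**Lemma 5:** Let $1\le t\le n/2$.

(a) (Count-Sketch [5], [7].) There are $O(\log n)$ random tables, each with $O(t)$ rows and entries in $\{0,\pm1\}$, that yield an estimate with $\|\tilde x-x\|_\infty\le\mathrm{Err}(x,t)/\sqrt t$ with probability at least $1-\delta/n$. Keeping its $t$ largest entries gives $O(1)$-approximate recovery.

(b) ([2], [23].) A random sign matrix with $O(t\log(n/t))$ rows gives $O(1)$-approximate recovery in polynomial time with probability at least $1-\delta/2$.

For (b), the normalized matrix $A$ has restricted isometry constant at most $1/3$ at order $31t$ [2]. Orthogonal matching pursuit then recovers the best $t$-sparse approximation $x'$ with error $O(\|A(x-x')\|)$ [23]. Markov's inequality bounds this by $O(\|x-x'\|)$.

### A. Recovery with large entries

*1) One coordinate:* We start from the routine of Price and Woodruff.

**Lemma 6** (Lemma 6 of [21]): There is a constant $D_*\ge2$ with the following property. For every integer $D\ge D_*$ and $\zeta\in(0,1/2]$, there is a polynomial-time procedure that uses $O(\log_Dn+\log(1/\zeta))$ random measurements with integer entries in $[-D,D]$. If a nonzero coordinate $x_j$ has magnitude at least $16D$ times the norm of the other coordinates, the procedure returns $j$ with probability at least $1-\zeta$.

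Estimate the returned coordinate from one more row of independent random signs. Output zero if no index is returned. The variance of the estimate is the squared norm of the other coordinates. If no coordinate dominates as in Lemma 6, then $\|x\|\le(16D+1)\mathrm{Err}(x,1)$. In both cases we obtain a 1-sparse output with error $O(D/\sqrt\zeta)\,\mathrm{Err}(x,1)$, except with probability $2\zeta$.

*2) Most coordinates:*

**Lemma 7:** Let $D\ge D_*$ be an integer and $\gamma\in(0,1)$. There are $O(\log_D(n/k)+\log(2/\gamma))$ random tables, each with $\lceil128k/\gamma\rceil$ rows and integer entries in $[-D,D]$, from which we can compute $\hat x$ such that, with probability at least $1-\gamma$,
$$\mathrm{Err}(x-\hat x,\lfloor k/16\rfloor)\le O(D/\gamma)\,\mathrm{Err}(x,k).$$

*Proof:* Put $\beta=\gamma/128$, and hash the coordinates independently into $\lceil k/\beta\rceil$ buckets. Skip the buckets with more than $n/(\beta k)$ coordinates; there are at most $\beta k$ of these. In every other bucket, run the 1-sparse scheme with failure probability $\beta^2$. Taking one row from each bucket forms a table, with zero rows for skipped buckets.

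Let $T$ index the $k$ largest coordinates of $x$. Call a bucket bad if it is skipped, its scheme fails, or it contains two elements of $T$. Mark the elements of $T$ and the output coordinates that lie in bad buckets.

If $U$ pairs from $T$ collide and $V$ schemes fail, at most $3U+2V+2\beta k$ coordinates are marked. We have $\mathbf EU\le\beta k/2$ and $\mathbf EV\le2\beta k$. By Markov's inequality, at most $k/16$ coordinates are marked with probability at least $1-\gamma$.

In each bucket, the unmarked part of $x-\hat x$ has norm at most $O(D/\beta)$ times that of the part of $x$ outside $T$. Summing squares over the buckets finishes the proof. ■

### B. Removing the large entries

One row with large entries requires several binary rows. Many such rows with disjoint supports can be simulated together at only twice the cost.

**Lemma 8:** Let $r\ge1$ and $g=\binom{3r}{r}$. Any $g$ integer vectors with disjoint supports and entries of magnitude at most $2^{r-1}$ lie in the row space of an explicit 0/1 matrix with at most $2g$ rows. This matrix vanishes outside the union of their supports.

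*Proof:* Index the vectors as $v_B$, where $B$ ranges over the $r$-subsets of $[3r]$. Index the new rows by the sets $S\subseteq[3r]$ with $|S|\le r$. There are at most $2g$ such sets, since $\binom{3r}{i-1}\le\frac12\binom{3r}{i}$ for $i\le r$.

Suppose $v_B(j)=a\ne0$. Choose a family $\mathcal F_j$ of $|a|$ subsets $U\subseteq B$, each satisfying $(-1)^{|B\setminus U|}=\operatorname{sign}(a)$. This is possible because $B$ has $2^{r-1}$ subsets of each parity. Set $A_{S,j}=1$ exactly when $S\cap B\in\mathcal F_j$. For any $r$-set $B'$,

$$\sum_{S\subseteq B'}(-1)^{|B'\setminus S|}A_{S,j}=\begin{cases}a,&B'=B,\\0,&B'\ne B.\end{cases}$$

The first case holds by construction. In the second, toggling a fixed element of $B'\setminus B$ pairs up terms that cancel. This combination of rows is therefore $v_{B'}$. ■

The simulation is exact, so it does not affect the approximation factor.

### C. Recovering all coordinates

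*Proof of Theorem 4:* Replace $Q$ by $\min\{Q,n/k\}$, which changes the claimed bound by at most a constant factor. Below, we use Lemma 5(a) when $s$ is finite, in which case $\log n=O(L)$, and Lemma 5(b) otherwise. If $Q$ is below a large constant, Lemma 5 already suffices.

Otherwise put $D=\lfloor Q^{1/10}\rfloor$. Let $I$ be the least integer with $D^{2^{-I}}<D_*$, so that $2^I=\Theta(\ln D)$. In round $i=0,\dots,I-1$, apply an independent copy of Lemma 7 to the current residual, with parameters

$$k_i=\lfloor k/16^i\rfloor,\qquad D_i=\lceil D^{2^{-i}}\rceil,\qquad\gamma_i=\delta\,2^{-i-2}.$$

Measurements of the residual are available by linearity. Stop if $k_i$ reaches zero. Otherwise, finish with Lemma 5 at sparsity $k_I$.

The total failure probability is at most $\delta$. The approximation factors multiply to $D^2\,2^{O(I^2)}\le Q$.

Round $i$ uses $O(2^i(L+i)/\ln D+i+1)$ tables of $O(k/8^i)$ rows each. Summing over the rounds gives $O(k+kL/\ln D)$ rows. The number of tables is $O(L+I^2)=O(L)$, because $\ln D\le L$. The final step adds $O(k16^{-I}(L+I))=O(kL/\ln D)$ rows. When $s$ is finite, it adds $O(L)\le s/2$ nonzeros per column.

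If $M\ge D$, we are done. If $M<D$, then $w\ge(Q/M)^2\ge Q$. Take $r=\lceil\log_2D\rceil+1$, so that $g\le64D^3$. Every table from Lemma 7 has $\Omega(k/\ln^4D)\ge g$ rows, since $k\ge Q$. Split each table into batches of $g$ rows, padding the last batch with zeros, and apply Lemma 8 to each batch.

This multiplies the number of rows by at most four. The simulated tables have $O(gL)\le QL/2\le s/2$ nonzeros per column in total. ■

## IV. Upper Bound with the Optimal Constant

**Theorem 9:** Fix $\eta>0$. Assume $(*)$, $Q\to\infty$ and $\ln Q=o(L)$. Then eventually there is a $C$-approximate $(M,s)$-scheme with nonnegative entries, at most $(1+\eta)kL/\ln Q$ measurements and a polynomial-time decoder.

We may take $\eta\le1/10$ and prove the bound with $1+O(\eta)$, where the implied constant is absolute. Write $R=\ln Q$.

The scheme splits the coordinates into groups. Lemmas 10 and 11 treat one group. In those lemmas, $n$ and $k$ denote the dimension and sparsity of the group, while $L$ and $R$ are parameters satisfying

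$$R\to\infty,\qquad R=o(L),\qquad\ln n\le(1+o(1))L.\tag{1}$$

### A. Groups with many heavy coordinates

**Lemma 10:** Fix $\theta\in(0,1/2]$. Assume (1), $R^6/2\le k\le2e^{2R}$ and $M^2k\ge e^{2R}/2$. Then eventually there is an $e^{(1-\eta)R}$-approximate scheme with entries in $\{0,\dots,M\}$ and $(1+O(\eta))kL/R$ rows. It has failure probability at most $\theta$, $k$-sparse output and a polynomial-time decoder.

*Proof:* We learn the values of the heavy coordinates from $O(k)$ rows, and then spend the remaining rows on their locations. Let $\sigma=\mathrm{Err}(x,k)$.

*1) Learning the values:* Let $T\subset H$ index the $k$ and $2k$ largest coordinates, padding $x$ with zeros if necessary. Outside $H$ we have $|x_j|\le\sigma/\sqrt k$.

Choose a uniformly random map $h\colon[n]\to[k^3]$ and independent signs $\varepsilon_j$. Define the bucket sums
$$u_b=\sum_{h(j)=b}\varepsilon_jx_j.$$
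Write $u=u^H+z$, where $u^H$ is the contribution of $H$. With probability $1-o(1)$, the map $h$ is injective on $H$ and

$$\|z\|\le R\sigma,\qquad\|z\|_\infty\le R^2\sigma/\sqrt k.$$

The first bound follows from $\mathbf E\|z\|^2\le\sigma^2$. For the second, Bernstein's inequality gives failure probability at most $2e^{-R^2}$ in each of the $k^3\le8e^{6R}$ buckets.

Apply Theorem 4 to $u$, with sparsity $2k$, approximation factor $e^{\eta R/2}$, unrestricted column sparsity and failure probability $\theta/2$. Then apply Lemma 5(a) to the residual, with $t=\lceil k/R\rceil$. Since $\ln k=O(R)$, both steps use $O_{\eta,\theta}(k)$ rows. As measurements of $x$, these rows have entries in $[-M,M]$, and we split them into positive and negative parts. Adding the two estimates gives $\tilde u$ with

$$\|\tilde u-u^H\|_\infty\le\Delta:=e^{\eta R/2}R^2\sigma/\sqrt k .$$

Fix all random choices made so far, and assume that these events hold.

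Let $S$ consist of the $k$ buckets with largest $|\tilde u_b|$. If $b\in S$ contains an element $j(b)$ of $H$, set $x^\circ_{j(b)}=\varepsilon_{j(b)}\tilde u_b$. Let $x^\circ$ vanish elsewhere. We claim that

$$\|x-x^\circ\|\le5\sqrt k\,\Delta.\tag{2}$$

The coordinates $j(b)$ with $b\in S$ contribute at most $\sqrt k\Delta$. Each $j\in T$ with $h(j)\notin S$ can be matched to a distinct bucket $b\in S\setminus h(T)$, and then $|x_j|\le|u^H_b|+2\Delta$. These coordinates contribute at most $\sigma+2\sqrt k\Delta$. The remaining coordinates contribute at most $\sigma$. Since $\sigma\le\sqrt k\Delta$, this proves (2).

*2) Setting power by density:* Put

$$\lambda=2(1-2\eta)R,\qquad J=\lceil\lambda/\eta\rceil,\qquad P_0=R^5/k,\qquad\alpha^2=\frac{\lambda}{(1+3\eta)k}.$$

Give each bucket $b$ an independent uniform level $\ell_b\in\{0,\dots,J-1\}$ and the power $P_b=P_0e^{\eta\ell_b}$. The hypothesis on $M^2k$ gives $P_b\le P_0e^\lambda\le M^2/4$ for large $R$.

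Let $\mu_b=\lceil2\sqrt{P_b}\rceil\le M$, and choose $\pi_b\le1/2$ so that $\mu_b^2\pi_b(1-\pi_b)=P_b$. The main matrix has

$$m_0=\left\lceil\frac{2(1+\eta)L}{(1-\eta)^2\alpha^2}\right\rceil=(1+O(\eta))\frac{kL}{R}$$

rows. Given the levels, its entries are independent. An entry in a column of bucket $b$ equals $\mu_b$ with probability $\pi_b$ and is zero otherwise.

Let $\bar A$ be this matrix with the means of its entries subtracted. We add $J=O_\eta(R)$ binary rows that measure the sum of $x$ on each level, so that $\bar Ax$ can be computed. An entry of $\bar A$ in bucket $b$ has variance $P_b$, and for large $R$,

$$|\bar A_{tj}|/\sqrt{P_b}\le\max\{4,P_0^{-1/2}\}=P_0^{-1/2}.\tag{3}$$

All rows outside the main matrix together number $O_{\eta,\theta}(k)=o(kL/R)$.

For $b\in S$, let $p_b=P_b\tilde u_b^2$. For any $\tau>0$, summing a geometric series gives

$$\mathbf E\bigl[p_b\mathbf 1\{p_b\le\tau\}\bigr]\le\frac{\tau}{J(1-e^{-\eta})}\le\frac{(1+\eta)\tau}{\lambda}.$$

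This bound does not depend on $\tilde u_b$, which is why the scheme tolerates arbitrary signal values. Condition on $\ell_b$, take $\tau=p_b$, and apply Hoeffding's inequality to the other buckets. With probability $1-ke^{-\Omega(\eta^2k/R^2)}=1-o(1)$, every $b\in S$ satisfies

$$\sum_{b'\in S:\ p_{b'}\le p_b}p_{b'}\le(1+2\eta)\,\frac{kp_b}{\lambda}.\tag{4}$$

Fix levels for which (4) holds.

*3) Finding the locations:* Let $\psi$ clip a real number to $[-R,R]$. The decoder is Algorithm IV.1.

```
procedure Locate(y = Āx, ũ, S)
    x̂ ← 0
    for each nonempty bucket b ∈ S with p_b > 0, in decreasing order of p_b, do
        r ← α (y − Āx̂) / √p_b
        for each j with h(j) = b do
            score(j) ← sign(ε_j ũ_b) · Σ_t Ā_tj ψ(r_t) / √P_b
        end for
        j ← an index of largest score in bucket b
        x̂_j ← ε_j ũ_b
    end for
    return x̂
end procedure
```

Algorithm IV.1: Locating coordinates whose values are known

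Call $b\in S$ *strong* if $p_b>P_0e^\lambda R^2\Delta^2$. Strong buckets are processed first. A strong bucket has $|\tilde u_b|>R\Delta$, so it contains an element $j(b)$ of $H$.

Fix a strong bucket $b$. Let $v$ be the value that $x-\hat x$ would have on reaching $b$ if all earlier choices were correct. This vector does not depend on $\bar A$. It is the sum of $x-x^\circ$ and the part of $x^\circ$ in $b$ and later buckets. By (2) and (4), for large $R$,

$$\Bigl(\sum_jP_{h(j)}v_j^2\Bigr)^{1/2}\le\frac{5\sqrt{kp_b}}{R}+\sqrt{\frac{(1+2\eta)kp_b}{\lambda}}\le\frac{\sqrt{p_b}}{\alpha}.$$

So the entries of $r=\alpha\bar Av/\sqrt{p_b}$ are independent, with mean zero and variance at most 1.

Fix $j$ in bucket $b$ and a row $t$, and let $g=\operatorname{sign}(\varepsilon_j\tilde u_b)\bar A_{tj}/\sqrt{P_b}$. Then

$$r_t=ag+\xi,\qquad a=\frac{\alpha x_j}{\varepsilon_j\tilde u_b},$$

where $\xi$ is independent of $g$, with mean zero and variance at most 1. If $j=j(b)$, then $|a-\alpha|\le\alpha/R$. Otherwise $|x_j|\le\Delta$, and so $|a|\le\alpha/R$. By (3), $\alpha|g|=O(R^{-2})$.

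Row $t$ contributes $Z=g\,\psi(r_t)$ to the score of $j$. Since $\mathbf E[g\psi(\xi)]=0$,

$$\mathbf EZ=\mathbf E\bigl[g\,(\psi(ag+\xi)-\psi(\xi))\bigr].$$

The quantity in brackets lies between $0$ and $ag^2$. It equals $ag^2$ when $|\xi|\le R-1$, an event that is independent of $g$ and has probability $1-o(1)$. Thus $\mathbf EZ=(1-o(1))a$. We also have

$$\mathbf EZ^2\le a^2\,\mathbf Eg^4+\mathbf E\xi^2\le1+o(1),\qquad\alpha|Z|=O(1/R).$$

By Bernstein's inequality, for $0<d\le1$ the score deviates from its mean by $d\alpha m_0$ in a given direction with probability at most
$$\exp\bigl(-(1-o(1))\,d^2\alpha^2m_0/2\bigr).$$

Consider the threshold $(1-\eta)\alpha m_0$. A wrong index reaches it with probability at most $e^{-(1+\eta-o(1))L}$. The index $j(b)$ fails to exceed it with probability at most $e^{-(\eta^2-o(1))L}$. Over all strong buckets there are at most $n$ wrong indices and $k=e^{o(L)}$ correct ones. By (1), with probability $1-o(1)$ none of these events occurs. Induction on the processing order then shows that every strong bucket is decoded correctly.

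*4) The final error:* Every other bucket in $S$ has $\tilde u_b^2\le e^\lambda R^2\Delta^2$. Whichever indices the decoder chooses in these buckets, $\|\hat x-x^\circ\|^2\le2ke^\lambda R^2\Delta^2$. Together with (2), this gives

$$\|x-\hat x\|=O\bigl(R^3e^{(1-3\eta/2)R}\bigr)\sigma\le e^{(1-\eta)R}\sigma .$$

The total failure probability is at most $\theta/2+o(1)$. ■

### B. Groups with few heavy coordinates

The next lemma is needed only when $M$ is very large compared with $w$.

**Lemma 11:** Assume (1), $k=O(1)$ and $M\ge e^{(1-2\eta)R}$. Then the conclusion of Lemma 10 holds.

*Proof:* Put $D=\lfloor e^{(1-2\eta)R}\rfloor$. Take $m_0=\lceil(1+\eta)kL/\ln D\rceil$ rows with independent uniform entries in $\{0,\dots,D\}$. One all-ones row gives access to the centered matrix $\Phi$. The decoder minimizes $\|\Phi x-\Phi\hat x\|$ over $k$-sparse $\hat x$ by trying every support.

Fix a unit vector $v$ and a row $\phi$ of $\Phi$. Let $U$ be independent and uniform on $[-\frac12,\frac12]^n$. The variable $\langle\phi+U,v\rangle$ is log-concave with variance $(D+1)^2/12$. A one-dimensional log-concave density is at most the reciprocal of its standard deviation [18], so this density is $O(1/D)$. Also, $|\langle U,v\rangle|\le1$ with probability at least $11/12$.

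It follows that $\Pr[|\langle\phi,v\rangle|\le t]=O((t+1)/D)$, and hence $\mathbf Ee^{-\langle\phi,v\rangle^2}=O(1/D)$. Hoeffding's lemma [15] gives $\mathbf Ee^{\langle\phi,v\rangle^2/D^2}\le\sqrt2$. Multiplying over the rows and applying Markov's inequality, we get

$$2\sqrt{m_0}\le\|\Phi v\|\le D^2\sqrt{m_0}\tag{5}$$

except with probability $O(1/D)^{m_0}\le e^{-(1+\eta-o(1))kL}$.

Consider the at most $n^k$ subspaces spanned by $x$ and $k$ coordinate vectors. In each, take an orthonormal basis and a net of the unit sphere with mesh $1/(D^2\sqrt{k+1})$. This requires $e^{O(R)}=e^{o(L)}$ vectors per subspace, so (5) holds for all of them with probability $1-o(1)$.

The bases bound the norm of $\Phi$ on each subspace by $D^2\sqrt{(k+1)m_0}$. The nets then give $\|\Phi v\|\ge\sqrt{m_0}\|v\|$ throughout each subspace. Let $x'$ be the best $k$-sparse approximation to $x$. With probability $1-o(1)$,

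$$\sqrt{m_0}\,\|x-\hat x\|\le\|\Phi(x-\hat x)\|\le\|\Phi(x-x')\|\le RD\sqrt{m_0}\,\mathrm{Err}(x,k),$$

where the last step is Markov's inequality. Finally, $RD\le e^{(1-\eta)R}$ for large $R$. ■

### C. Combining the groups

*Proof of Theorem 9:* Now $n$ and $k$ have their original meanings. Choose a small constant $\theta$ depending on $\eta$ and $\delta$, and put $K=2/(\eta^2\theta)$. Define

$$\kappa_0=\begin{cases}\min\{w,Q^2\},&w\ge R^6,\\ \min\{k,K\},&w<R^6,\end{cases}\qquad G=\lceil k/\kappa_0\rceil,\qquad\kappa=k/G.$$

Then $\kappa_0/2\le\kappa\le\kappa_0$. Eventually, either $G=1$ or $\kappa\ge K/2$.

Assign the coordinates independently and uniformly to $G$ groups. Treat each group as an instance of dimension $n'=\lceil n/(\theta G)\rceil$ and sparsity $k'=\lfloor(1+\eta)\kappa\rfloor$. Pad smaller groups with zeros and skip larger ones. Since $\ln n'=L+O(R)$, condition (1) holds.

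If $w\ge R^6$, then $R^6/2\le k'\le2Q^2$ and $M^2k'\ge Q^2/2$, so Lemma 10 applies. Otherwise $k'=O(1)$ and $M\ge Q/R^3$, so Lemma 11 applies. The groups use $(1+O(\eta))kL/R$ rows in total. Each column meets only the $O(\kappa L/R)\le s/2$ rows of its own group.

Let $T$ index the $k$ largest coordinates of $x$, and let $N_i$ count the elements of $T$ in group $i$. Call the group bad if it is skipped, if $N_i>k'$, or if its scheme fails. Each of these events has probability at most $\theta$. For the first, use Markov's inequality. The second is impossible when $G=1$, and otherwise Chebyshev's inequality applies.

Mark the elements of $T$ and the output coordinates in bad groups. Since $\mathbf E(N_i+k')^2\le9\kappa^2$, the Cauchy-Schwarz inequality bounds the expected number of marks by $6\sqrt\theta\,k$. Except with probability $6\theta^{1/4}$, there are at most $k''=\lfloor\theta^{1/4}k\rfloor$ marks. Summing squared errors over the groups, as in Lemma 7, the combined output satisfies

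$$\mathrm{Err}(x-\hat x,k'')\le Q^{1-\eta}\,\mathrm{Err}(x,k).$$

If $k''=0$, we are done. Otherwise apply an independent copy of Theorem 4 to $x-\hat x$, with sparsity $k''$, approximation factor $Q^\eta$, column sparsity $s/2$ and failure probability $\delta/2$. Eventually $\ln(n/k'')\le2L$. So that theorem applies, provided our constant $c$ is at least four times the one it needs for $\delta/2$.

In this last instance the parameter $M\sqrt w$ has decreased by at most a constant factor, so the parameter $Q$ eventually equals $Q^\eta$. The instance therefore uses $O_\delta(\theta^{1/4}/\eta)\,kL/R$ rows.

For small enough $\theta$, this is at most $\eta kL/R$, and the total failure probability is at most $\delta$. The overall approximation factor is $Q^{\eta}Q^{1-\eta}\le C$. Rescaling $\eta$ completes the proof. ■
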